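\documentclass[11pt]{amsart}
\usepackage[margin=1.4in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[pdfborder={0 0 0}]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\numberwithin{equation}{section}

\begin{document}

\title[A Short Proof of the Convergence of Potentials]{Entropic Optimal Transport:\\ A Short Proof of the Convergence of Potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of a theorem of Nutz and Wiesel: for a continuous, integrable cost on Polish spaces, the Schr\"odinger potentials of entropic optimal transport are strongly compact in $L^{1}$ as the regularization vanishes, and their limits are Kantorovich potentials. Along a suitable subsequence, the pointwise upper limits of the two potentials satisfy the Kantorovich constraint, and comparing integrals then forces convergence in~$L^{1}$. No equicontinuity or tightness is involved. The argument also covers varying costs and several marginals, and a variant yields strong compactness for costs that are only measurable.
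\end{abstract}

\keywords{Optimal Transport; Entropic Regularization; Schr\"odinger potentials}
\subjclass[2010]{90C25; 49N05}

\maketitle

\section{Introduction and Main Result}

Consider two Polish probability spaces $(\X,\mu)$ and $(\Y,\nu)$, together with a continuous cost $c:\X\times\Y\to\R_{+}$ in $L^{1}(\mu\otimes\nu)$. Writing $\Pi(\mu,\nu)$ for the couplings of $\mu$ and~$\nu$ and $H$ for relative entropy, the value of entropic optimal transport with parameter $\eps>0$ is
\begin{equation}\label{eq:EOT}
  I_{\eps}:=\inf_{\pi\in\Pi(\mu,\nu)} \int c\,d\pi+\eps H(\pi|\mu\otimes\nu).
\end{equation}
Omitting the entropy gives the Monge--Kantorovich value $I_{0}$. For $\eps>0$ there is exactly one minimizer~$\pi_{\eps}$, and
\begin{equation}\label{eq:density}
  \frac{d\pi_{\eps}}{d(\mu\otimes\nu)}=e^{(f_{\eps}\oplus g_{\eps}-c)/\eps}
\end{equation}
for real-valued functions $f_{\eps}\in L^{1}(\mu)$ and $g_{\eps}\in L^{1}(\nu)$, where $(f\oplus g)(x,y):=f(x)+g(y)$. These are the \emph{Schr\"odinger potentials}. They are a.s.\ unique under the normalization
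\begin{equation}\label{eq:normalization}
  \int f_{\eps}\,d\mu=\int g_{\eps}\,d\nu,
\end{equation}
which we always impose. These standard facts hold for any measurable, integrable $c\geq0$; see \cite[Theorems~4.2 and~4.7]{Nutz}. They serve to define the potentials, and the proof of the main result uses nothing else from transport theory.

The dual of the Monge--Kantorovich problem is
\begin{equation}\label{eq:dual}
  S_{0}:=\sup\bigg\{\int f\,d\mu+\int g\,d\nu:\ f\in L^{1}(\mu),\ g\in L^{1}(\nu),\ f\oplus g\le c\bigg\}.
\end{equation}
As in~\cite{NW}, the constraint is imposed at every point of $\X\times\Y$, and $f,g$ may equal~$-\infty$ on nullsets. Integrating the constraint against a coupling shows that $S_{0}\le I_{0}$. Maximizers of~\eqref{eq:dual} with $\int f\,d\mu=\int g\,d\nu$, considered up to a.s.\ equality, are called \emph{Kantorovich potentials}. Our purpose is a simple proof of the following result of Nutz and Wiesel \cite[Theorem~1.1]{NW}.

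\begin{theorem}\label{th:main}
Let $0<\eps_{n}\to0$.
\begin{itemize}
\item[(a)] Some subsequence of $(f_{\eps_{n}},g_{\eps_{n}})$ converges in $L^{1}(\mu)\times L^{1}(\nu)$.
\item[(b)] Suppose that $f_{\eps_{n}}\to f$ $\mu$-a.s.\ and $g_{\eps_{n}}\to g$ $\nu$-a.s. Then $(f,g)$ are Kantorovich potentials and $(f_{\eps_{n}},g_{\eps_{n}})\to(f,g)$ in $L^{1}(\mu)\times L^{1}(\nu)$.
\end{itemize}
Moreover, if there is only one pair $(f_{0},g_{0})$ of Kantorovich potentials, then $(f_{\eps},g_{\eps})\to(f_{0},g_{0})$ in $L^{1}(\mu)\times L^{1}(\nu)$ as $\eps\to0$.
\end{theorem}

The difficulty lies in the strong compactness. For a uniformly continuous cost, the potentials are equicontinuous and the Arzel\`a--Ascoli theorem applies; see \cite[Proposition~3.2]{NW} and, for quadratic cost and compact supports, \cite{GigliTamanini}. The proof in~\cite{NW} adapts this reasoning to the general case. It establishes approximate equicontinuity on $\eps$-dependent subsets of large compact sets and extends the potentials from those subsets by a Kirszbraun-type lemma. It then applies an approximate Arzel\`a--Ascoli theorem, removes the localization in a second limit, and uses Lusin's theorem to obtain the pointwise constraint. A related scheme underlies the stability theorem for fixed~$\eps$ in~\cite{NWstability}.

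Later works treat discontinuous costs by weak compactness. Brizzi, De~Pascale and Kausamo \cite[Proposition~4.1]{BDK} obtain weak* limits of the potentials when $c$ is lower semicontinuous with bounded marginal averages. Very recently, Brannan and Gerolin \cite[Theorems~1.5 and~1.6]{BG} proved weak compactness in~$L^{1}$ for measurable, integrable costs and identified the weak limits. These statements do not include the strong compactness in Theorem~\ref{th:main}, for which we know of no earlier proof that avoids equicontinuity.

Our approach is to write down the limit before knowing that anything converges. Along a subsequence, we set
\[
  f:=\limsup_{n} f_{\eps_{n}},\qquad g:=\limsup_{n} g_{\eps_{n}}.
\]
By Fatou's lemma, $\int f\,d\mu+\int g\,d\nu\geq I_{0}$. If $f\oplus g\le c$, this must be an equality, and then the potentials have no room to oscillate below their upper limits. The only issue is that a sum of upper limits can exceed the upper limit of the sum. It is resolved by choosing the subsequence so that $\eps_{n}\log\int_{U}e^{f_{\eps_{n}}/\eps_{n}}\,d\mu$ converges for all $U$ in a countable base of~$\X$, and likewise on~$\Y$. The constraint then follows from the trivial bound $\pi_{\eps_{n}}(U\times V)\le1$.

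The individual tools are familiar. Extraction over a countable base is the usual way to obtain a weak large deviations principle along a subsequence; cf.\ \cite[Section~4.1]{DZ}. The upper bound in Lemma~\ref{le:bounds} appears in \cite[Lemma~2.1]{NW}, following estimates such as those in~\cite{DiMarinoGerolin}. Markov's inequality is paired with the Borel--Cantelli lemma in \cite[Lemma~2.5]{NW}, and our Steps~2 and~3 adapt the Fatou--Scheff\'e argument in Step~6 of the proof in~\cite{NW}. There, both arguments come after a.s.\ convergence has been established. Our observation is that, applied to upper limits, they produce the compactness themselves.

Section~\ref{se:aux} contains two lemmas and Section~\ref{se:proof} the proof of Theorem~\ref{th:main}. The other sections are supplements, not needed for that proof. Sections~\ref{se:varying} and~\ref{se:multi} recover the extensions in~\cite{NW} to varying costs and to several marginals, the former under a weaker domination condition. Section~\ref{se:measurable} shows that compactness as $\eps\to0$ is strong even for measurable costs.

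\section{Auxiliary Results}\label{se:aux}

Define $C_{1}(x):=\int c(x,y)\,\nu(dy)$ and $C_{2}(y):=\int c(x,y)\,\mu(dx)$, so that $C_{1}\in L^{1}(\mu)$ and $C_{2}\in L^{1}(\nu)$. We begin with the standard a priori bounds.

\begin{lemma}\label{le:bounds}
For every $\eps>0$, we have $f_{\eps}\le C_{1}$ $\mu$-a.s., $g_{\eps}\le C_{2}$ $\nu$-a.s., and
\[
  \int f_{\eps}\,d\mu=\int g_{\eps}\,d\nu=I_{\eps}/2\ge I_{0}/2\ge0.
\]
\end{lemma}

\begin{proof}
Taking logarithms in~\eqref{eq:density} and integrating against $\pi_{\eps}$ gives $\int f_{\eps}\,d\mu+\int g_{\eps}\,d\nu=I_{\eps}$. The display follows from~\eqref{eq:normalization} and the nonnegativity of $H$ and~$c$. As $\pi_{\eps}$ has first marginal~$\mu$, Jensen's inequality yields for $\mu$-a.e.\ $x$ that
\[
  0=\eps\log\int e^{(f_{\eps}(x)+g_{\eps}(y)-c(x,y))/\eps}\,\nu(dy)\ge f_{\eps}(x)+\int g_{\eps}\,d\nu-C_{1}(x).
\]
Since $\int g_{\eps}\,d\nu\geq0$, we obtain $f_{\eps}\le C_{1}$. In the same way, $g_{\eps}\le C_{2}$.
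\end{proof}

The second lemma selects the subsequence. It applies to arbitrary measurable functions.

\begin{lemma}\label{le:subseq}
Let $0<\eps_{n}\to0$ and let $h_{n}:\X\to\R$ be measurable. There are a subsequence and a Borel set $\X_{0}$ with $\mu(\X_{0})=1$ such that, along the subsequence,
\begin{equation}\label{eq:subseq}
  \limsup_{n}h_{n}(x)\le\liminf_{n}\,\eps_{n}\log\int_{U}e^{h_{n}/\eps_{n}}\,d\mu
\end{equation}
for every $x\in\X_{0}$ and every open set $U\ni x$. The same then holds along any further subsequence.
\end{lemma}

\begin{proof}
Put $L_{n}(U):=\eps_{n}\log\int_{U}e^{h_{n}/\eps_{n}}\,d\mu\in[-\infty,\infty]$. As $L_{n}(U)$ is increasing in~$U$, it suffices to consider the sets $U$ in a countable base~$\cU$ of the topology. By a diagonal argument, we can pass to a subsequence such that $\eps_{n}\le1/n$ and $L(U):=\lim_{n}L_{n}(U)$ exists in $[-\infty,\infty]$ for all $U\in\cU$.

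Let $U\in\cU$ and let $t>L(U)$ be rational. For some $\delta>0$ and all large~$n$ we have $L_{n}(U)\le t-\delta$, and hence by Markov's inequality
\[
  \mu(U\cap\{h_{n}>t\})\le e^{(L_{n}(U)-t)/\eps_{n}}\le e^{-\delta n}.
\]
By the Borel--Cantelli lemma, $U\cap\{\limsup_{n}h_{n}>t\}$ is a nullset. Let $\X_{0}$ be the complement of the union of these countably many nullsets. Then $\limsup_{n}h_{n}\le L(U)$ on $U\cap\X_{0}$ for all $U\in\cU$, which is~\eqref{eq:subseq}. Passing to a further subsequence can only decrease the left-hand side of~\eqref{eq:subseq} and increase the right-hand side.
\end{proof}

\section{Proof of the Main Result}\label{se:proof}

We abbreviate $f_{\eps_{n}},g_{\eps_{n}},\pi_{\eps_{n}}$ to $f_{n},g_{n},\pi_{n}$ and keep the same notation for subsequences.

\begin{proof}[Proof of Theorem~\ref{th:main}]
Apply Lemma~\ref{le:subseq} to $(f_{n})$ on $(\X,\mu)$ and then to $(g_{n})$ on $(\Y,\nu)$. This yields a common subsequence and sets $\X_{0},\Y_{0}$ of full measure. By Lemma~\ref{le:bounds}, we may assume that $f_{n}\le C_{1}<\infty$ on~$\X_{0}$ and $g_{n}\le C_{2}<\infty$ on~$\Y_{0}$, for all~$n$. Along this subsequence, define
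\[
  f:=\limsup_{n}f_{n}\quad\text{on }\X_{0},\qquad g:=\limsup_{n}g_{n}\quad\text{on }\Y_{0},
\]
and let both functions be $-\infty$ elsewhere.

\medskip
\emph{Step 1. We have $f\oplus g\le c$ everywhere.} It suffices to consider a point $(x,y)$ where $f(x)$ and $g(y)$ are finite. Given $\delta>0$, choose open sets $U\ni x$ and $V\ni y$ such that $c\le c(x,y)+\delta$ on $U\times V$. For large~$n$, \eqref{eq:density} and~\eqref{eq:subseq} give
\begin{align*}
  1\ge\pi_{n}(U\times V)
  &\ge e^{-(c(x,y)+\delta)/\eps_{n}}\int_{U}e^{f_{n}/\eps_{n}}\,d\mu\int_{V}e^{g_{n}/\eps_{n}}\,d\nu\\
  &\ge e^{-(c(x,y)+\delta)/\eps_{n}}\,e^{(f(x)-\delta)/\eps_{n}}\,e^{(g(y)-\delta)/\eps_{n}}.
\end{align*}
Thus $f(x)+g(y)\le c(x,y)+3\delta$, and we let $\delta\to0$.

\medskip
\emph{Step 2. The functions $(f,g)$ are Kantorovich potentials.} Fatou's lemma for $C_{1}-f_{n}\ge0$, together with Lemma~\ref{le:bounds}, shows that
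\[
  \int f\,d\mu\ge\limsup_{n}\int f_{n}\,d\mu\ge I_{0}/2.
\]
As $f\le C_{1}$, it follows that $f\in L^{1}(\mu)$. Likewise, $g\in L^{1}(\nu)$ and $\int g\,d\nu\ge I_{0}/2$. On the other hand, Step~1 implies $\int f\,d\mu+\int g\,d\nu\le S_{0}\le I_{0}$. Therefore
\[
  \int f\,d\mu=\int g\,d\nu=I_{0}/2=S_{0}/2.
\]

\medskip
\emph{Step 3. The subsequence converges to $(f,g)$ in $L^{1}$.} Using $|a|=2a^{+}-a$,
\begin{equation}\label{eq:L1}
  \int|f_{n}-f|\,d\mu=2\int(f_{n}-f)^{+}\,d\mu-\frac{I_{\eps_{n}}-I_{0}}{2}.
\end{equation}
By the definition of~$f$ as an upper limit, $(f_{n}-f)^{+}\to0$ a.s. These functions are dominated by $C_{1}-f\in L^{1}(\mu)$, so their integrals tend to zero. As $I_{\eps_{n}}\ge I_{0}$, we conclude that $f_{n}\to f$ in $L^{1}(\mu)$. In the same way, $g_{n}\to g$ in $L^{1}(\nu)$.

\medskip
We have shown that every sequence $\eps_{n}\to0$ has a subsequence along which $(f_{n},g_{n})$ converges in~$L^{1}$ to Kantorovich potentials. This proves~(a). In the situation of~(b), every such subsequential limit coincides with the given a.s.\ limit, which is therefore a pair of Kantorovich potentials. As each subsequence has a further subsequence converging to this pair in~$L^{1}$, the entire sequence converges. The same reasoning gives the last assertion, where the only possible limit is $(f_{0},g_{0})$.
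\end{proof}

\begin{remark}
The proof used only the upper semicontinuity of~$c$. The duality $S_{0}=I_{0}$, the attainment in~\eqref{eq:dual} and the convergence $I_{\eps}\to I_{0}$ were not assumed; they follow from Steps~2 and~3.
\end{remark}

\section{Varying Costs}\label{se:varying}

Let $c$ be continuous as before, and let $c_{\eps}:\X\times\Y\to\R_{+}$, $\eps>0$, be measurable functions such that
\begin{equation}\label{eq:varying}
  c_{\eps}\le\bar c\in L^{1}(\mu\otimes\nu),\qquad c_{\eps}\to c\quad\text{uniformly on compact sets as }\eps\to0.
\end{equation}
In this section $I_{\eps},\pi_{\eps},f_{\eps},g_{\eps}$ refer to the cost~$c_{\eps}$ when $\eps>0$, whereas $I_{0}$ and the Kantorovich potentials refer to~$c$. The next result is \cite[Proposition~5.1]{NW}, except that $\bar c$ is required there to have the form $\bar c_{1}\oplus\bar c_{2}$.

\begin{proposition}\label{pr:varying}
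Theorem~\ref{th:main} remains valid for costs $(c_{\eps})$ satisfying~\eqref{eq:varying}.
\end{proposition}

\begin{proof}
A convergent sequence together with its limit is a compact set, so
\begin{equation}\label{eq:contConv}
  c_{\eps_{n}}(z_{n})\to c(z)\quad\text{whenever $\eps_{n}\to0$ and $z_{n}\to z$ in $\X\times\Y$.}
\end{equation}
Define $C_{1},C_{2}$ with $\bar c$ in place of~$c$. Then $I_{\eps}\geq0$, and the proof of Lemma~\ref{le:bounds} yields all its assertions except for $I_{\eps}\ge I_{0}$. As a substitute, we have
\begin{equation}\label{eq:liminf}
  \liminf_{n}I_{\eps_{n}}\ge I_{0}.
\end{equation}
Indeed, $\Pi(\mu,\nu)$ is weakly compact, so we may assume that the lower limit is a limit and that $\pi_{n}$ converges weakly to some $\pi\in\Pi(\mu,\nu)$. Skorokhod's representation provides random variables $Z_{n}\to Z$ a.s.\ with laws $\pi_{n}$ and~$\pi$. By~\eqref{eq:contConv} and Fatou's lemma, $\lim_{n}I_{\eps_{n}}\ge\liminf_{n}E[c_{\eps_{n}}(Z_{n})]\ge E[c(Z)]\ge I_{0}$.

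In Step~1, we can choose $U,V$ such that $c_{\eps_{n}}\le c(x,y)+\delta$ on $U\times V$ for all large~$n$, as otherwise~\eqref{eq:contConv} would fail at $z=(x,y)$ along a subsequence. The rest of that step is unchanged. In Steps~2 and~3, the bound~\eqref{eq:liminf} suffices in place of $I_{\eps_{n}}\ge I_{0}$.
\end{proof}

\section{Measurable Costs}\label{se:measurable}

We return to a fixed cost $c\ge0$ in $L^{1}(\mu\otimes\nu)$, now without any continuity. Limits of the potentials need not solve~\eqref{eq:dual} in this case \cite[Example~5.2]{NW}. The appropriate limit problem, identified in~\cite{BG,BDK}, is
\begin{equation}\label{eq:dualAS}
  \hat S_{0}:=\sup\bigg\{\int f\,d\mu+\int g\,d\nu:\ f\oplus g\le c\ \ \mu\otimes\nu\text{-a.s.}\bigg\},
\end{equation}
where again $f\in L^{1}(\mu)$ and $g\in L^{1}(\nu)$. The following strengthens the weak subsequential convergence obtained in those works to convergence in norm.

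\begin{proposition}\label{pr:measurable}
Let $c:\X\times\Y\to\R_{+}$ be measurable and $\mu\otimes\nu$-integrable. Then Theorem~\ref{th:main} holds with the Kantorovich potentials replaced by the maximizers of~\eqref{eq:dualAS} that satisfy $\int f\,d\mu=\int g\,d\nu$.
\end{proposition}

Open sets are of no use here, so we select the subsequence by a standard exhaustion argument instead.

\begin{lemma}\label{le:stable}
Any sequence of measurable functions $h_{n}:\X\to\R$ has a subsequence whose upper limit changes only on a $\mu$-nullset when passing to any given further subsequence.
\end{lemma}

\begin{proof}
All subsets of $\N$ in this proof are infinite. For $M\subset\N$, put $h_{M}:=\limsup_{n\in M}h_{n}$ and $J(M):=\int\arctan h_{M}\,d\mu$. Choose recursively $\N=M_{0}\supset M_{1}\supset\cdots$ with
\[
  J(M_{k})\le\inf_{M\subset M_{k-1}}J(M)+1/k,
\]
and let $M$ be a diagonal set, so that $M\setminus M_{k}$ is finite for every~$k$. For $M'\subset M$ and $k\geq1$,
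\[
  J(M)\le J(M_{k})\le J(M'\cap M_{k-1})+1/k=J(M')+1/k.
\]
Thus $J(M)\le J(M')$. As $h_{M'}\le h_{M}$, it follows that $h_{M'}=h_{M}$ a.s.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:measurable}]
Pass to a subsequence such that $\eps_{n}\le1/n$ and $(f_{n})$ has the property in Lemma~\ref{le:stable}. Let $f:=\limsup_{n}f_{n}$ and $g:=\limsup_{n}g_{n}$. Lemma~\ref{le:bounds} did not use continuity, so $f\le C_{1}$ and $g\le C_{2}$ a.s. For every $\delta>0$, \eqref{eq:density} and Markov's inequality give $(\mu\otimes\nu)\{f_{n}\oplus g_{n}>c+\delta\}\le e^{-\delta n}$. By the Borel--Cantelli lemma and Fubini's theorem, $\nu$-a.e.\ $y$ satisfies $g(y)<\infty$ and
\[
  \limsup_{n}\,[f_{n}+g_{n}(y)]\le c(\cdot,y)\quad\mu\text{-a.s.}
\]
Fix such a point~$y$ and take a further subsequence along which $g_{n}(y)\to g(y)$. The upper limit of $(f_{n})$ along it is still~$f$ a.s., so that $f+g(y)\le c(\cdot,y)$ $\mu$-a.s. The functions $f,g$ are measurable and do not depend on this last extraction. Hence Fubini's theorem yields $f\oplus g\le c$ $\mu\otimes\nu$-a.s.

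Integrating the constraint in~\eqref{eq:dualAS} against $\pi_{\eps}\ll\mu\otimes\nu$ shows $0\le\hat S_{0}\le\int c\,d\pi_{\eps}\le I_{\eps}$. The proof in Section~\ref{se:proof} now applies from Step~2 onward, with $\hat S_{0}$ in place of both $I_{0}$ and~$S_{0}$.
\end{proof}

\section{Multimarginal Optimal Transport}\label{se:multi}

Finally, take Polish probability spaces $(\X_{i},\mu_{i})$, $1\le i\le N$, with product measure~$\boldsymbol\mu$, and a continuous cost $c\ge0$ in $L^{1}(\boldsymbol\mu)$. Define $I_{\eps}$, $I_{0}$ and $S_{0}$ as before, using couplings of the $N$ marginals, entropy relative to~$\boldsymbol\mu$, and the constraint $f^{1}\oplus\cdots\oplus f^{N}\le c$. As in \cite[Section~6]{NW}, the Schr\"odinger potentials are the functions $f^{i}_{\eps}\in L^{1}(\mu_{i})$ in the optimal density
\[
  \frac{d\pi_{\eps}}{d\boldsymbol\mu}=e^{(f^{1}_{\eps}\oplus\cdots\oplus f^{N}_{\eps}-c)/\eps},
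\]
and both kinds of potentials are normalized so that their $N$ integrals agree. We recover \cite[Theorem~6.1]{NW}.

\begin{theorem}\label{th:multi}
The assertions of Theorem~\ref{th:main} hold for $(f^{1}_{\eps},\dots,f^{N}_{\eps})$, with convergence in $L^{1}(\mu_{1})\times\cdots\times L^{1}(\mu_{N})$.
\end{theorem}

\begin{proof}
As in Lemma~\ref{le:bounds}, $\int f^{i}_{\eps}\,d\mu_{i}=I_{\eps}/N\ge I_{0}/N\geq 0$, and Jensen's inequality gives $f^{i}_{\eps}\le C_{i}\in L^{1}(\mu_{i})$, where $C_{i}$ is the integral of~$c$ over all variables but the $i$-th. Apply Lemma~\ref{le:subseq} on each of the $N$ spaces and define the upper limits $f^{i}$ as in Section~\ref{se:proof}. Step~1, with an open box $U_{1}\times\cdots\times U_{N}$ for $U\times V$ and $(N+1)\delta$ for $3\delta$, shows that $f^{1}\oplus\cdots\oplus f^{N}\le c$. Step~2 then gives $\int f^{i}\,d\mu_{i}=I_{0}/N=S_{0}/N$ for all~$i$. The last term in~\eqref{eq:L1} becomes $(I_{\eps_{n}}-I_{0})/N$, and we conclude as before.
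\end{proof}

\begin{thebibliography}{9}

\bibitem{BG}
Z.~Brannan and A.~Gerolin.
\newblock Entropy optimal transport with integrable costs: duality and convergence of the {S}inkhorn algorithm.
\newblock {\em Preprint arXiv:2612.50181}, 2027.

\bibitem{BDK}
C.~Brizzi, L.~De~Pascale, and A.~Kausamo.
\newblock A regularized transportation cost stemming from entropic approximation.
\newblock {\em Preprint arXiv:2501.03906}, 2025.

\bibitem{DZ}
A.~Dembo and O.~Zeitouni.
\newblock {\em Large Deviations Techniques and Applications}.
\newblock Springer, New York, second edition, 1998.

\bibitem{DiMarinoGerolin}
S.~Di~Marino and A.~Gerolin.
\newblock An optimal transport approach for the {S}chr\"odinger bridge problem and convergence of {S}inkhorn algorithm.
\newblock {\em J. Sci. Comput.}, 85(2):Paper No.~27, 2020.

\bibitem{GigliTamanini}
N.~Gigli and L.~Tamanini.
\newblock Second order differentiation formula on $\mathrm{RCD}^{*}(K,N)$ spaces.
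\newblock {\em J. Eur. Math. Soc.}, 23(5):1727--1795, 2021.

\bibitem{Nutz}
M.~Nutz.
\newblock {\em Introduction to Entropic Optimal Transport}.
\newblock Lecture notes, Columbia University, version of December 5, 2022.
\newblock \url{https://www.math.columbia.edu/~mnutz/docs/EOT_lecture_notes.pdf}.

\bibitem{NW}
M.~Nutz and J.~Wiesel.
\newblock Entropic optimal transport: convergence of potentials.
\newblock {\em Probab. Theory Related Fields}, 184:401--424, 2022. arXiv:2104.11720.

\bibitem{NWstability}
M.~Nutz and J.~Wiesel.
\newblock Stability of {S}chr\"odinger potentials and convergence of {S}inkhorn's algorithm.
\newblock {\em Ann. Probab.}, 51(2):699--722, 2023. arXiv:2201.10059.

\end{thebibliography}
\end{document}
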